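# How Many Weights Does It Take to Balance a Directed Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed subgradient methods can be run over a directed network once its edges carry balancing weights. If each of the $n$ agents uses one weight for all of its outgoing edges, the ratio of the largest weight to the smallest can be $n^{(1+o(1))n}$. With a separate weight for every edge, the ratio can be made polynomial. We determine what happens in between. If each agent may use $k$ distinct weights, with $k\ge2$ fixed, the best ratio on the worst graph is $n^{(1+o(1))\theta}$, where $\theta\sim((k-1)\log n/\log\log n)^{1/(k-1)}$. A second weight therefore reduces a factorial ratio to a quasi-polynomial one, but no constant number of weights makes it polynomial. We show that $\Theta(\log\log n)$ weights are necessary and sufficient for that. The upper bound is attained by a local weight update that runs alongside the subgradient iteration and reaches accuracy $\epsilon$ in $n^{(1+o(1))\theta}/\epsilon^2$ iterations. We prove a matching lower bound for all fixed $k$-valued balancing weights and constant step sizes.

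## I. Introduction

### A. Motivation

Makhdoumi and Ozdaglar [1] extended the distributed subgradient method of [2] to directed graphs by *balancing*. Each agent multiplies its estimate by a weight and broadcasts the product, and each receiver adds up what it hears. The weights are adjusted until the incoming and outgoing totals agree at every node. The resulting update is linear in the estimates and avoids the division used in subgradient-push [3].

A single weight per agent leaves no freedom in the design. The balance equations determine the weights up to a common factor, and some weights may be exponentially smaller than others. An agent that receives only tiny weights needs exponentially many iterations to be influenced by the rest of the network. Choosing a weight for each edge removes this difficulty, but an agent must then send a different message to each out-neighbor.

When receivers only add, the number of distinct weights at an agent is the number of different messages it sends in an iteration. We ask how large this number has to be.

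### B. Related Works and Contribution

Earlier work on balancing treats the two extreme cases.

**Node Weights:** Distributed computation of balancing node weights is studied in [1], [4]. Multiplied by the out-degrees, these weights are proportional to the stationary distribution of the simple random walk. Aksoy, Chung and Peng [5] proved that the largest ratio of two stationary probabilities, over strongly connected graphs with $n$ nodes, is $(\frac23+o(1))(n-1)!$. The worst ratio of node weights is therefore $n^{(1+o(1))n}$. The corresponding ratio for a general mixing matrix, called equilibrium skewness, enters the optimal rates for decentralized stochastic optimization [6].

**Edge Weights:** Adding up one cycle through each edge gives balancing weights between $1$ and the number of edges [7], [8]. Distributed algorithms for edge weights appear in [8], [9]. The design of mixing matrices for gradient-push under broadcast communication is considered in [10]. Restrictions on how a node may split its flow have been studied in routing, for example for confluent flows [11] and equal splitting [12], where the objective is congestion or throughput.

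We are not aware of earlier results on balancing with a prescribed number $k\ge2$ of weights per node. We find the exponent of the worst-case ratio, including its leading constant, uniformly in $k$ and in the maximum out-degree (Theorem 4). For unrestricted degrees the answer is as follows.

| Weights per agent | Best ratio on the worst graph |
|---|---|
| $1$ | $n^{(1+o(1))n}$, by [5] |
| $2$ | $n^{(1+o(1))\log n/\log\log n}$ |
| $3$ | $n^{(1+o(1))\sqrt{2\log n/\log\log n}}$ |
| $k=k(n)$ | polynomial if and only if $k=\Omega(\log\log n)$ |

The same exponent governs the number of iterations of the balanced subgradient method.

Our construction sends weight from a root along a spanning tree, giving each subtree a share proportional to a power of its size. The power leaves enough slack to round the shares to $k$ values. The weight must also return to the root, and reserving one of the $k$ values for this would change the exponent. We avoid that loss with a saturation rule: an agent singles out its return edge only after all of its outgoing weights have become equal.

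Some ingredients have precedents. Accounting by subtree sizes is in the spirit of the heavy-path decomposition [13]. Placing an imbalance on one outgoing edge is used in [8]. The analysis of the estimates follows [1], [2], [14].

### C. Outline

Section II states the problem and the algorithm. Section III analyzes the weights, and Section IV analyzes the estimates. Section V proves the lower bounds. Section VI shows that the two sides match, and Section VII concludes.

### D. Basic Notations

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L_1$ norm. The all-ones vector is $\mathbf 1$, the $i$th unit vector is $\mathbf e_i$, and $z_+=\max\{z,0\}$.

## II. Problem Setup and Algorithm

### A. Formulation

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges, without loops or parallel edges. An edge $(i,j)$ lets $i$ send to $j$. The neighborhoods of $i$ are $N^{\rm in}(i)$ and $N^{\rm out}(i)$, with sizes $d_i^{\rm in}$ and $d_i^{\rm out}$.

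**Assumption 1.** The graph is strongly connected, and $d_i^{\rm out}\le d$ for all $i$.

**Definition 1 ($k$-valued balancing weights).** For edge weights $w_{ij}\ge0$, let
$$w_i^{\rm out}=\sum_{j\in N^{\rm out}(i)}w_{ij},\qquad w_i^{\rm in}=\sum_{j\in N^{\rm in}(i)}w_{ji}.$$
The weights are *balancing* if they are positive and $w_i^{\rm out}=w_i^{\rm in}$ for all $i$. They are *$k$-valued* if the edges leaving each node carry at most $k$ distinct values.

The case $k=1$ gives the balancing weights of [1]. From now on $k\ge2$. Let $R_k(G)$ be the infimum of $\max w_{ij}/\min w_{ij}$ over $k$-valued balancing weights. Let $R_k(n,d)$ be the maximum of $R_k(G)$ over graphs with at most $n$ nodes that satisfy Assumption 1.

The agents wish to minimize $f=\frac1n\sum_i f_i$, where only agent $i$ knows $f_i:\mathbb R\to\mathbb R$. We normalize the problem as follows.

**Assumption 2.** Each $f_i$ is convex and $1$-Lipschitz, $f$ has a minimizer $x^*\in[-1,1]$, and the initial estimates $x_i(0)$ lie in $[-1,1]$.

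### B. Algorithm

The estimates follow the update of [1], written for edge weights:
$$x_i(t+1)=\big(1-\beta w_i^{\rm out}(t)\big)x_i(t)+\beta\sum_{j\in N^{\rm in}(i)}w_{ji}(t)x_j(t)-\alpha g_i(t).\tag{1}$$
Here $g_i(t)\in\partial f_i(x_i(t))$, $\alpha>0$ is the step size, and $\beta>0$ is a common scale. Our algorithm uses $\beta=1/(2nm)$. With $\hat x_i(T)=\frac1T\sum_{t=0}^{T-1}x_i(t)$, the error is
$$\mathcal E(T)=\max\Big\{\max_i f(\hat x_i(T))-f(x^*),\ \max_{i,j}|\hat x_i(T)-\hat x_j(T)|\Big\}.$$

The weight update depends on an exponent $p$.

**Definition 2 (Admissible exponent).** For $p>1$, let $\eta\in(0,\frac12)$ be the solution of $(1-\eta)^p=\eta$. We call $p$ *admissible* if
$$2\eta+d\,\eta^{p^{k-1}}\le1.\tag{2}$$

Fix an admissible $p$, a root $r$, and a spanning tree directed away from $r$. Let $n_i$ be the number of nodes in the subtree of $i$, including $i$. For $i\ne r$, let $\sigma(i)$ be the next node on a shortest path from $i$ to $r$.

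Each agent $i$ holds *splitting fractions* $a_{ij}$, $j\in N^{\rm out}(i)$. They take at most $k$ distinct values, sum to one, and satisfy
$$a_{ij}\ge\frac1{d\,n_i}\ \text{ for all }j,\qquad a_{ij}\ge\Big(\frac{n_j}{n_i}\Big)^p\ \text{ if $j$ is a child of $i$}.\tag{3}$$
Lemma 2 constructs them.

An agent $i\neq r$ divides an incoming weight $z\ge0$ among its edges by the following rule.

- If $z\le d_i^{\rm out}$, then $\psi_{ij}(z)=\min\{1,\lambda a_{ij}\}$, where $\lambda\ge0$ is the least number for which these values sum to $z$.
- If $z>d_i^{\rm out}$, then $\psi_{ij}(z)=1$ for $j\ne\sigma(i)$, and $\psi_{i\sigma(i)}(z)=1+z-d_i^{\rm out}$.

The root keeps $w_{rj}(t)=1$ on all of its edges. Every other agent starts from $w_{ij}(0)=0$ and sets
$$w_{ij}(t+1)=\psi_{ij}\big(w_i^{\rm in}(t)\big).\tag{4}$$

Unlike the method of [1], this one needs a setup stage in which each agent learns $\beta$, its fractions and $\sigma(i)$. If agents have identifiers, flooding the lists of in-neighbors once is enough. Afterwards each agent uses only the sums of what it receives. The lower bounds of Section V allow full knowledge of the graph.

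## III. Convergence of Weights

We begin with the rounding step that determines the exponent.

**Lemma 1.** *Let $p$ be admissible, and let $q_1,\dots,q_l\ge0$ with $l\le d$. There are numbers $c_j\ge q_j^p$, taking at most $k$ distinct values, such that $\sum_jc_j\le(\sum_jq_j)^p$.*

*Proof.* The case in which all $q_j$ vanish is trivial. Otherwise we may assume that $\sum_jq_j=1$ and that $q_1$ is the largest entry.

Given $\rho\in[0,1)$ and an integer $h\ge1$, round $q\in[0,\rho]$ as follows. Put $c=\rho^{p^i}$ if $\rho^{p^i}<q\le\rho^{p^{i-1}}$ for some $1\le i\le h$, and put $c=\rho^{p^h}$ otherwise. This uses at most $h$ values, sends $\rho$ to $\rho^p$, and satisfies
$$q^p\le c\le q+\rho^{p^h}.$$

If $q_1\le1-\eta$, round all entries with $\rho=q_1$ and $h=k$. Then
$$\sum_jc_j\le\rho^p+1-\rho+d\rho^{p^k}.$$
The right side is convex in $\rho$. It equals $1$ at $\rho=0$ and $2\eta+d\eta^{p^{k-1}}$ at $\rho=1-\eta$. By (2), it is at most $1$ on $[0,1-\eta]$.

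If $q_1>1-\eta$, put $c_1=q_1^p$ and round the other entries with $\rho=1-q_1$ and $h=k-1$. Then
$$\sum_jc_j\le(1-\rho)^p+\rho+d\rho^{p^{k-1}}.$$
This is again convex in $\rho$. It equals $1$ at $\rho=0$ and $2\eta+d\eta^{p^{k-1}}$ at $\rho=\eta$, so it is at most $1$ on $[0,\eta]$. ∎

**Lemma 2.** *Splitting fractions satisfying (3) exist at every node.*

*Proof.* Apply Lemma 1 with $q_j=n_j/n_i$ for the children of $i$ and $q_j=0$ for its other out-neighbors. This gives $\sum_jc_j\le(1-1/n_i)^p\le1-1/n_i$. Add the same amount to every $c_j$ so that the sum becomes one. That amount is at least $1/(dn_i)$, and the number of distinct values does not change. ∎

We next bound the weights from both sides.

**Lemma 3.** *The weights generated by (4) are $k$-valued and nondecreasing in $t$. They satisfy $w_i^{\rm in}(t)\le m$ and $w_i^{\rm out}(t)\le m$ for all $t$, and $w_{ij}(t)\ge1/(dn^p)$ for all $t\ge n$.*

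*Proof.* The function $\lambda\mapsto\sum_j\min\{1,\lambda a_{ij}\}$ is continuous, is at most $\lambda$, and increases strictly until it reaches $d_i^{\rm out}$. Hence each $\psi_{ij}$ is continuous and nondecreasing, and
$$\sum_j\psi_{ij}(z)=z,\qquad \psi_{ij}(z)\ge\min\{1,a_{ij}z\}.\tag{5}$$
The first case of the rule produces at most $k$ values, and the second produces at most two. Since $w(1)\ge w(0)$, induction gives $w(t+1)\ge w(t)$ for all $t$.

For the upper bound, let $S_i$ be the set of nodes whose path to $r$ along $\sigma$ contains $i$. We claim that $w_i^{\rm in}(t)\le\sum_{l\in S_i}d_l^{\rm in}$. This holds at $t=0$. Only edges of the form $(j,\sigma(j))$ can have weight above one, so
$$w_i^{\rm in}(t+1)\le d_i^{\rm in}+\sum_{j:\sigma(j)=i}w_j^{\rm in}(t).$$
The sets $S_j$ with $\sigma(j)=i$ partition $S_i\setminus\{i\}$, and the claim follows by induction. Thus $w_i^{\rm in}(t)\le m$. Also $w_i^{\rm out}(t+1)=w_i^{\rm in}(t)\le m$ for $i\ne r$, and $w_r^{\rm out}(t)=d_r^{\rm out}\le m$.

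For the lower bound, we claim that if $i$ has depth $h$ in the spanning tree, then
$$w_{ij}(t)\ge a_{ij}(n_i/n)^p\quad\text{for all }t\ge h\text{ and }j\in N^{\rm out}(i).$$
This holds at the root. If it holds at $i$ and $j$ is a child of $i$, then (3) gives $w_j^{\rm in}(t)\ge(n_j/n)^p$ for $t\ge h$. By (4) and (5), the claim holds at $j$. Finally, all depths are below $n$, and $a_{ij}(n_i/n)^p\ge1/(dn^p)$ by (3). ∎

Let $\mathbf b(t)$ be the vector of imbalances $b_i(t)=w_i^{\rm in}(t)-w_i^{\rm out}(t)$.

**Theorem 1.** *For every admissible $p$, the weights $w(t)$ converge to $k$-valued balancing weights $w^*$ with values in $[1/(dn^p),m]$. In particular,*
$$R_k(G)\le d\,m\,n^p.$$
*Moreover, $\sum_{t\ge0}\|\mathbf b(t)\|_1\le2nm$.*

*Proof.* By Lemma 3 the weights converge to a limit in the stated range. By continuity, the limit is a fixed point of (4), so it is $k$-valued.

For $i\ne r$ we have $b_i(t)=w_i^{\rm out}(t+1)-w_i^{\rm out}(t)\ge0$, and these terms sum over $t$ to at most $m$. The imbalances of all nodes sum to zero, so $\|\mathbf b(t)\|_1=2\sum_{i\ne r}b_i(t)$. This proves the last assertion. It follows that $\mathbf b(t)\to0$, so $w^*$ is balanced at every node, including the root. ∎

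## IV. Convergence of Algorithm

This section uses only the bounds in Lemma 3 and the bound on the total imbalance. Its results therefore hold both for the weights (4) and for the fixed weights $w(t)\equiv w^*$.

### A. Preliminary Results

Write (1) as $\mathbf x(t+1)=Q(t)\mathbf x(t)-\alpha\mathbf g(t)$. The matrix $Q(t)$ is column stochastic, and its diagonal entries are at least $\frac12$. By Theorem 1,
$$Q(t)\mathbf 1=\mathbf 1+\beta\mathbf b(t),\qquad\sum_{t\ge0}\beta\|\mathbf b(t)\|_1\le1.\tag{6}$$
Set $\tau=8dmn^{p+3}$ and $K=\sqrt n\,\tau$.

**Lemma 4.** *If the entries of $\mathbf u$ sum to zero, then for all $t\ge s$,*
$$\|Q(t-1)\cdots Q(s)\mathbf u\|\le2e^{-(t-s)/\tau}\|\mathbf u\|.$$

*Proof.* We adapt the argument for doubly stochastic matrices in [14]. For $Q=Q(t)$, Lagrange's identity gives
$$[Q\mathbf u]_i^2=\big(1+\beta b_i(t)\big)\sum_jQ_{ij}u_j^2-\sum_{j<l}Q_{ij}Q_{il}(u_j-u_l)^2.$$
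Sum over $i$, keeping in the last term only the pairs that contain $i$. Since the columns of $Q$ sum to one,
$$\|Q\mathbf u\|^2\le\big(1+\beta\|\mathbf b(t)\|_1\big)\|\mathbf u\|^2-\frac\beta2\sum_{(j,i)\in E}w_{ji}(t)(u_i-u_j)^2.$$
Apply the Cauchy–Schwarz inequality along a path from a largest entry of $\mathbf u$ to a smallest one. As the entries sum to zero,
$$\sum_{(j,i)\in E}(u_i-u_j)^2\ge\frac{(\max_iu_i-\min_iu_i)^2}{n}\ge\frac{\|\mathbf u\|^2}{n^2}.$$
By Lemma 3, a step with $t\ge n$ multiplies the squared norm by at most $\exp(\beta\|\mathbf b(t)\|_1-2/\tau)$. An earlier step multiplies it by at most $\exp(\beta\|\mathbf b(t)\|_1)$.

Each $Q(t)$ preserves the sum of the entries, so we may multiply these bounds. By (6), the total factor is at most $\exp(1+2n/\tau-2(t-s)/\tau)$. The result follows from $e^{1+2n/\tau}\le e^{5/4}<4$. ∎

### B. Consensus in Estimates

Let $y(t)$ and $\bar g(t)$ be the means of the entries of $\mathbf x(t)$ and $\mathbf g(t)$. Let $\mathbf u(t)=\mathbf x(t)-y(t)\mathbf 1$.

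**Lemma 5.** *For all $T\ge1$, $\ \sum_{t<T}\|\mathbf u(t)\|\le6K(1+\alpha T)$.*

*Proof.* We have $y(t+1)=y(t)-\alpha\bar g(t)$, so $|y(t)|\le1+\alpha T$ for $t\le T$. By (6),
$$\mathbf u(t+1)=Q(t)\mathbf u(t)+\beta y(t)\mathbf b(t)-\alpha\big(\mathbf g(t)-\bar g(t)\mathbf 1\big).$$
Each of the three terms has entries summing to zero. We have $\|\mathbf u(0)\|\le\sqrt n$. Over $t<T$, the norms of the second and third terms add up to at most $1+\alpha T$ and $\sqrt n\,\alpha T$, respectively. Unrolling the recursion, and using Lemma 4 with $\sum_{l\ge0}2e^{-l/\tau}\le2(1+\tau)\le3\tau$, we obtain
$$\sum_{t<T}\|\mathbf u(t)\|\le3\tau(\sqrt n+1)(1+\alpha T)\le6K(1+\alpha T).\qquad∎$$

### C. Optimality Convergence and Choice of Step Size

**Theorem 2.** *Let $p$ be admissible, $T\ge K$, and $\alpha=1/\sqrt{KT}$. Under Assumptions 1 and 2,*
$$\mathcal E(T)\le39\sqrt{K/T},\qquad\text{where }K=8dmn^{p+7/2}.$$

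*Proof.* Convexity and the Lipschitz bound give
$$g_i(t)(y(t)-x^*)\ge f_i(y(t))-f_i(x^*)-2|u_i(t)|.$$
Averaging over $i$ and expanding the square, we get
$$(y(t+1)-x^*)^2\le(y(t)-x^*)^2+\alpha^2-2\alpha\big(f(y(t))-f(x^*)\big)+4\alpha\|\mathbf u(t)\|.$$
Let $\hat y$ and $U$ be the averages of $y(t)$ and $\|\mathbf u(t)\|$ over $t<T$. Summing over $t$ and using convexity yields
$$f(\hat y)-f(x^*)\le\frac2{\alpha T}+\frac\alpha2+2U.$$
Since $|\hat x_i(T)-\hat y|\le U$ for all $i$, we have $\mathcal E(T)\le\frac2{\alpha T}+\frac\alpha2+3U$. For the stated $\alpha$ and $T$, Lemma 5 gives $U\le12\sqrt{K/T}$, and the result follows. ∎

## V. Lower Bounds

### A. A Graph That Is Hard to Balance

We build a tree in which every internal node has $k+1$ groups of outgoing edges. Economical weights would have to decrease strictly from each group to the next, which $k$ values do not allow.

In this section $p\ge2$ is an integer satisfying
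$$2(128p)^{p^{k-1}}\le d<n.\tag{7}$$
Define the group sizes by
$$\nu_0=\nu_1=1,\qquad\nu_{h+1}=(2^{h+1}p\,\nu_h)^p\quad(1\le h\le k-1).$$
Put $\mu_h=\nu_h+\nu_{h+1}$ for $0\le h\le k-1$, and let $X=(n/4)^p/d$. By (7), $X\ge n/16\ge2$.

Start from a root $r$ with label $X$. A node with label at most $1$ is a leaf. A node with label $\xi>1$ is internal. For each $h=0,\dots,k-1$, it has $\nu_h$ children with label $\xi/\mu_h$, and the edges to these children form its group $h$. The tree is finite because $\mu_h\ge2$.

Now add $\nu_k$ *relay* nodes. Every internal node has an edge to every relay, and these edges form its group $k$. Every leaf and every relay has one edge to $r$. Call the resulting graph $H$. Each tree node other than $r$ has exactly one incoming edge.

**Lemma 6.** *The graph $H$ satisfies Assumption 1 and has at most $n$ nodes.*

*Proof.* Strong connectivity is immediate. We have $\sum_{h\ge1}(h+1)2^{1-h}=6$ and $\frac{\log p}{p-1}\le\log2$, so
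$$\log\nu_k=\sum_{h=1}^{k-1}p^{k-h}\log(2^{h+1}p)\le p^{k-1}\Big(\frac{p\log p}{p-1}+6\log2\Big)\le p^{k-1}\log(128p).$$
Each $\nu_h$ is at least the sum of its predecessors. By (7), all out-degrees and all $\mu_h$ are therefore at most $2\nu_k\le d$.

To count the nodes, use $2^{-1/p}\le1-\frac1{2p}$ to get
$$\sum_{h=0}^{k-1}\nu_h\mu_h^{-1/p}\le2^{-1/p}+\sum_{h\ge1}\frac1{2^{h+1}p}\le1.$$
So the $p$th roots of the labels of the children of a node sum to at most the $p$th root of its own label. Consequently, the $p$th roots of the leaf labels sum to at most $X^{1/p}$. Every leaf label exceeds $1/d$, so there are at most $(dX)^{1/p}=n/4$ leaves.

Every internal node has at least two children, so the tree has at most $n/2$ nodes. There are $\nu_k\le d/2<n/2$ relays. ∎

**Lemma 7.** *Let $w\ge0$ be $k$-valued weights on $H$ with $w_i^{\rm in}\ge w_i^{\rm out}$ at every internal node $i\ne r$. Then some leaf $\ell$ has $w_\ell^{\rm in}\le w_r^{\rm out}/X$.*

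*Proof.* If some leaf receives weight zero, we are done. Otherwise, scale the weights so that the least weight entering a leaf is $1$. We show, by induction from the leaves, that an internal node $i$ with label $\xi$ has $w_i^{\rm out}\ge\xi$. At the root, this is the assertion.

Every child of $i$ receives at least its own label. For a leaf this follows from the scaling, and for an internal child it follows from the induction hypothesis and $w^{\rm in}\ge w^{\rm out}$. Let $z_h$ be the least weight in group $h$ of node $i$. Then $z_h\ge\xi/\mu_h$ for $h\le k-1$.

The numbers $z_0,\dots,z_k$ take at most $k$ values, so they are not strictly decreasing. Choose $h$ with $z_{h+1}\ge z_h$. Groups $h$ and $h+1$ together carry at least $(\nu_h+\nu_{h+1})z_h=\mu_hz_h\ge\xi$. ∎

### B. Number of Iterations

We next show that one weakly connected node slows down the subgradient method for every step size.

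**Lemma 8.** *Run (1) with fixed balancing weights such that $\beta w_i^{\rm out}\le1$ for all $i$. Suppose that a node $\ell$ has a single in-neighbor $j$, and that $\omega=\beta w_{j\ell}\le\frac12$. If $\mathcal E(T)\le\epsilon\le\frac18$ for all instances satisfying Assumption 2 and all choices of subgradients, then*
$$T\ge\frac1{80\,\omega\,\epsilon^2}.$$

*Proof.* The matrix $Q$ is doubly stochastic. We use two instances, both with $\mathbf x(0)=0$.

First, let $f_i(x)=|x-1|$ for all $i$, with subgradient $\operatorname{sign}(x-1)$. All estimates equal a common value $y(t)\le\min\{\alpha t,1+\alpha\}$. Thus $\epsilon\ge1-\alpha(T-1)/2$, which forces $T\ge2$ and $\alpha T>1$. Also,
$$1-y(t)\ge(1-\alpha t)_+-\alpha,\qquad\sum_{t<T}(1-\alpha t)_+\ge\int_0^T(1-\alpha s)_+\,ds=\frac1{2\alpha}.$$
Averaging over $t<T$ gives
$$\epsilon+\alpha\ge\frac1{2\alpha T}.\tag{8}$$

Second, let $f_\ell(x)=(1/|V|-1)x$ and $f_i(x)=x/|V|$ for $i\ne\ell$, so that $f=0$. Put $\mathbf v(s)=Q^s\mathbf e_\ell$, which is a probability vector. Then $\mathbf x(t)=\alpha\sum_{s<t}(\mathbf v(s)-\mathbf 1/|V|)$. Row $\ell$ of $Q$ gives $v_\ell(s)-v_\ell(s+1)=\omega(v_\ell(s)-v_j(s))$, and hence
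$$x_\ell(t)-x_j(t)=\frac\alpha\omega\big(1-v_\ell(t)\big).$$

While $v_\ell>\frac34$, each step decreases $v_\ell$ by at least $\omega/2$ and by at most half of its value. At the first time that $v_\ell\le\frac34$, we thus have $v_\ell\ge\frac38$, so all entries of $\mathbf v$ are at most $\frac34$. This remains true afterwards because $Q$ is row stochastic. It follows that
$$x_\ell(t)-x_j(t)\ge\frac\alpha4\min\{2t,1/\omega\}.$$
The right side is concave in $t$ and vanishes at $0$, so its average over $0\le t\le T-1$ is at least half of its value at $T-1$. Since $T\ge2$, we get $\epsilon\ge\frac\alpha8\min\{T,1/\omega\}$.

As $\alpha T>1$ and $\epsilon\le\frac18$, this implies $\alpha\le8\omega\epsilon\le4\epsilon$. Substituting in (8) gives $T\ge1/(10\alpha\epsilon)\ge1/(80\omega\epsilon^2)$. ∎

For a graph $G$, consider the least $T$ at which (1) can guarantee $\mathcal E(T)\le\epsilon$ on all instances. Here we may choose $\alpha$, $\beta$ and any fixed $k$-valued balancing weights, subject to $\beta w_i^{\rm out}\le1$ for all $i$. Let $T_k(n,d,\epsilon)$ be the maximum of this number over the graphs in the definition of $R_k(n,d)$.

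**Theorem 3.** *If an integer $p\ge2$ satisfies (7) and $0<\epsilon\le\frac18$, then*
$$R_k(n,d)\ge n^{p-3},\qquad T_k(n,d,\epsilon)\ge\frac{n^{p-2}}{80\,\epsilon^2}.$$

*Proof.* By (7), $4^p\le d<n$, so $X\ge n^{p-2}$. Take any $k$-valued balancing weights on $H$, and let $\ell$ be the leaf given by Lemma 7. Some edge leaving $r$ has weight at least $w_r^{\rm out}/d$, so the weight ratio is at least $X/d\ge n^{p-3}$. If $\beta w_r^{\rm out}\le1$, then $\beta w_\ell^{\rm in}\le1/X\le\frac12$, and Lemma 8 gives the second bound. ∎

**Remark 1 (Time-varying weights).** Suppose that each agent divides its out-neighbors into $k$ fixed classes and uses one weight per class. Then averaging on $H$ is slow even if the weights are unbalanced and change arbitrarily with time, provided that $Q(t)\ge0$.

To see this, take $f_i=0$ and $\mathbf x(0)=\mathbf e_r$. The accumulated flows $Y_{ij}=\beta\sum_{t<T}w_{ij}(t)x_i(t)$ are $k$-valued. They satisfy $Y_r^{\rm out}\le T$, and $Y_i^{\rm in}-Y_i^{\rm out}=x_i(T)\ge0$ for $i\ne r$. By Lemma 7, some leaf has $x_\ell(T)\le T/X$. So at least $X/(2n)$ iterations pass before all estimates reach half of the average.

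**Remark 2 (Unused edges).** Give each internal node of $H$ its own relays. The new graph has at most $nd$ nodes, Lemma 7 still holds, and deleting any edge destroys strong connectivity. Allowing zero as an additional free weight is therefore of no use on this graph.

## VI. The Optimal Exponent

It remains to choose $p$ on both sides. For $k,d\ge2$, let $\theta=\theta_k(d)>1$ be the solution of
$$\theta^{k-1}\log\theta=\log d.\tag{9}$$

**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all $k\ge2$, $2\le d<n$ and $0<\epsilon\le\frac18$, both $R_k(n,d)$ and $\epsilon^2\,T_k(n,d,\epsilon)$ lie between*
$$n^{(1-\delta)\theta-C}\quad\text{and}\quad n^{(1+\delta)\theta+C}.$$
*In particular, the following hold for $d=n-1$ and $n\to\infty$.*

1. *For fixed $k\ge2$, both quantities equal*
$$n^{(1+o(1))\left(\frac{(k-1)\log n}{\log\log n}\right)^{1/(k-1)}}.$$
2. *For $k=k(n)$, they are bounded by a polynomial in $n$ if and only if $k=\Omega(\log\log n)$.*

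*Proof.* For $p\ge e$ we have $(1-\frac{\log p}p)^p\le\frac1p\le\frac{\log p}p$, so the number $\eta$ in Definition 2 is at most $\frac{\log p}p$. We can therefore choose $\theta_0$, depending only on $\delta$, such that every $s\ge\theta_0$ has the following properties:

- for $p=(1+\delta)s$, we have $\eta\le\frac14$ and $(1+\delta)\log\frac1{2\eta}\ge\log s$;
- $(1-\delta)s\ge2$ and $(1-\delta)\log(256s)\le\log s$.

For the upper bounds, take $s=\max\{\theta,\theta_0\}$ and $p=(1+\delta)s$. Since $k\ge2$,
$$p^{k-1}\log\frac1{2\eta}\ge s^{k-1}\log s\ge\log d.$$
Hence $d(2\eta)^{p^{k-1}}\le1$, so $d\eta^{p^{k-1}}\le\frac12\le1-2\eta$ and $p$ is admissible. The upper bounds now follow from Theorem 1, and from Theorem 2 with the fixed weights $w^*$, using $d<n$ and $m\le n^2$.

For the lower bounds, suppose first that $\theta\ge\theta_0$, and take $p=\lfloor(1-\delta)\theta\rfloor\ge2$. Then
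$$\log\big(2(128p)^{p^{k-1}}\big)\le p^{k-1}\log(256p)\le(1-\delta)\theta^{k-1}\log(256\theta)\le\log d.$$
So (7) holds, and Theorem 3 applies.

Suppose next that $\theta<\theta_0$. We always have $R_k(n,d)\ge1$. Consider the three-node graph with a center joined in both directions to two other nodes. One of these two nodes has $\omega\le\frac12$, so Lemma 8 gives $\epsilon^2T_k(n,d,\epsilon)\ge\frac1{40}$. Since $n\ge3$, any $C\ge\theta_0+4$ covers this case.

Finally, let $d=n-1$. For fixed $k$, equation (9) gives $\theta\to\infty$ and $\log\theta\sim\frac{\log\log n}{k-1}$. Substituting this back into (9) proves statement 1. For a constant $B>1$, we have $\theta\le B$ exactly when $B^{k-1}\log B\ge\log d$. Thus $\theta$ stays bounded if and only if $k=\Omega(\log\log n)$, which proves statement 2. ∎

**Remark 3 (Numerical values).** Let $\varphi$ be the golden ratio. For $p=2$ we have $\eta=\varphi^{-2}$ and $1-2\eta=\varphi^{-3}$, so (2) reads $d\le\varphi^{2^k-3}$. The ratio $dmn^2$ is therefore achieved with three weights when $d\le11$, with four when $d\le521$, and with five when $d\le10^6$.

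**Remark 4 (Equilibrium skewness).** Consider column stochastic matrices $P$ on $G$ whose diagonal entries are at most $\frac12$ and whose entries on the edges are positive and $k$-valued. The skewness [6] of $P$ is $\max_i\pi_i/\min_i\pi_i$, where $\pi$ is its Perron vector.

The choice $P_{ii}=\frac12$ and $P_{ji}=w_{ij}^*/(2w_i^{*\rm out})$ has $\pi_i\propto w_i^{*\rm out}$, so its skewness is at most $dmn^p$. Conversely, for any such $P$ the weights $w_{ij}=P_{ji}\pi_i$ are $k$-valued and balancing, with $\pi_i/2\le w_i^{\rm out}\le\pi_i$. By Lemma 7, the skewness on $H$ is at least $X/2$. The best achievable skewness thus has the same worst-case exponent $\theta$.

## VII. Conclusion

We determined how the cost of balancing a directed graph depends on the number $k$ of distinct weights that each agent may use. With out-degrees at most $d$, the worst-case weight ratio and the iteration count of the balanced subgradient method are both governed by the solution of $\theta^{k-1}\log\theta=\log d$. Two weights per agent make the cost quasi-polynomial, and order $\log\log n$ weights are necessary and sufficient to make it polynomial. Our lower bounds on iterations concern the update (1), and our algorithm relies on two trees computed in advance. Whether the same exponent can be reached by agents that learn their splitting fractions from limited feedback remains open.
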